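# A short proof of Castellan's risk bound for histogram selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castellan (1999) bounded the Hellinger risk of the histogram selected by penalized maximum likelihood, for any penalty whose leading constant exceeds the critical value 1/2. Her proof, like the later one by Massart, rests on Talagrand's concentration inequality. We give a short self-contained proof which uses the arithmetic-geometric mean inequality and the central limit theorem for a single Poisson variable. It yields a smaller leading constant, allows smaller penalties and needs fewer assumptions.

*AMS subject classifications:* 62G05, 62G07.

*Key words and phrases:* Akaike's criterion, Hellinger affinity, Histogram, Model selection, Poissonization.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with law $P=s\mu$ on a probability space $(\mathbb X,\mathcal X,\mu)$. Each partition $m$ of $\mathbb X$ into $D_m+1$ cells gives a histogram estimator $\hat s_m$ of $s$. Given a family $\mathcal M_n$ of partitions, one selects a histogram $\tilde s$ by penalized maximum likelihood. The penalty of Akaike (1973) is $D_m/n$.

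Castellan (1999) studied the penalties
$$\mathrm{pen}(m)\ge c_1\left(1+\sqrt{c_2L_m}\right)^2\frac{D_m}{n},\qquad\text{where}\quad \Sigma=\sum_{m\in\mathcal M_n}e^{-L_mD_m}<\infty .$$
Her main result (Theorem 3.2 of her paper) states that, for $c_1>1/2$ and $c_2=12$,
$$\mathbb E\left[h^2(s,\tilde s)\right]\le\frac{(2c_1)^{1/5}}{(2c_1)^{1/5}-1}\inf_{m\in\mathcal M_n}\left\{K(s,\mathcal S_m)+\mathrm{pen}(m)\right\}+\frac{C(c_1,\rho,S,\Sigma,B)}{n}. \tag{1.1}$$
Here $h$ is the Hellinger distance and $K(s,\mathcal S_m)$ is the Kullback-Leibler bias of the model. She assumes that $s\ge\rho>0$, that $S=\int s(\log s)^2d\mu$ is finite, and that every cell has measure at least $B(\log n)^2/n$. In addition, the family must either contain polynomially many partitions of each dimension or be built on a single regular grid.

Her proof splits the centered log-likelihood into three terms. It works on an event where the cell frequencies of all the partitions are close to their expectations. On that event the main term is compared with a chi-square statistic, which is controlled by applying the inequality of Talagrand (1996) to a truncated class of functions. Further estimates handle the complement of the event. The simplest version known to us is that of Massart (2007, Section 7.3), who follows the same plan with Bousquet's form of Talagrand's inequality and obtains $c_2=2(1+1/c_1)$. Saumard and Navarro (2018) sharpen the chi-square inequality in order to treat the Kullback-Leibler loss.

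A much lighter method goes back to Barron and Cover (1991). It uses the fact that a power of a likelihood ratio, divided by the corresponding affinity, has mean one. Zhang (2006), Brinda and Klusowski (2018) and Grünwald and Mehta (2019) give extensions. In its usual form this method requires the models to be discretized, and its direct application to histograms leads to a penalty of order $D_m\log n/n$; see for instance Nembé (2026).

In this paper we apply the idea of Barron and Cover *conditionally on the cells in which the observations fall*. The histogram is then a fixed density, and no discretization is needed. The price of the conditioning is the multinomial likelihood ratio statistic $T_m$, so that it only remains to bound the Laplace transform of $T_m$.

Agrawal (2020) proved that $\mathbb E[e^{tT_m}]\le(1-t)^{-D_m}$ for $0\le t<1$. In our argument this bound would require $c_1>1$. To reach every $c_1>1/2$ we need the exponent $D_m/2$, up to a small loss. We obtain it from the classical representation of a multinomial vector by conditioned Poisson variables, after discarding the most populated cell. The resulting proof involves no empirical process, no truncation and no exceptional event.

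Section 2 fixes the notation and Section 3 states the results. Section 4 establishes the two exponential bounds, and Section 5 combines them.

## 2 The statistical framework

### 2.1 Histograms

All partitions are finite and measurable, with cells of positive $\mu$-measure. For a cell $I$, put $p_I=P(I)$ and let $N_I$ be the number of observations in $I$. The model $\mathcal S_m$ consists of the densities which are constant on each cell of $m$. It contains
$$\hat s_m=\sum_{I\in m}\frac{N_I}{n\mu(I)}\mathbb 1_I\qquad\text{and}\qquad s_m=\sum_{I\in m}\frac{p_I}{\mu(I)}\mathbb 1_I .$$

### 2.2 The loss functions

For two densities $f$ and $g$, set
$$K(f,g)=\int f\log\frac fg\,d\mu,\qquad h^2(f,g)=\frac12\int\left(\sqrt f-\sqrt g\right)^2d\mu=1-\int\sqrt{fg}\,d\mu .$$
For $g\in\mathcal S_m$ one has $K(s,g)=K(s,s_m)+K(s_m,g)$. The bias $K(s,\mathcal S_m)=\inf_{g\in\mathcal S_m}K(s,g)$ is therefore equal to $K(s,s_m)$.

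### 2.3 Two likelihood ratios

With the convention $0\log0=0$, define the almost surely finite variables
$$\ell_m=\sum_{i=1}^n\log\frac{\hat s_m(X_i)}{s(X_i)},\qquad T_m=\sum_{i=1}^n\log\frac{\hat s_m(X_i)}{s_m(X_i)}=\sum_{I\in m}N_I\log\frac{N_I}{np_I}.$$
Since $\ell_m-T_m=\sum_i\log(s_m/s)(X_i)$, we have, whenever the bias is finite,
$$\mathbb E[\ell_m]=\mathbb E[T_m]-nK(s,\mathcal S_m). \tag{2.2}$$
For $y\ge0$ and $\lambda>0$, let $d(y,\lambda)=y\log(y/\lambda)-y+\lambda$, which is nonnegative. Both the $N_I$ and the $np_I$ add up to $n$, so that
$$T_m=\sum_{I\in m}d(N_I,np_I)\ge0. \tag{2.3}$$

## 3 Model selection

Let $\mathcal M_n$ be a countable family of partitions and let $\mathrm{pen}:\mathcal M_n\to\mathbb R_+$. The penalized estimator is $\tilde s=\hat s_{\hat m}$, where $\hat m$ is any measurable minimizer over $\mathcal M_n$ of
$$-\frac1n\sum_{i=1}^n\log\hat s_m(X_i)+\mathrm{pen}(m).$$
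Equivalently, $\hat m$ minimizes $n\,\mathrm{pen}(m)-\ell_m$. Throughout, $(L_m)_{m\in\mathcal M_n}$ are nonnegative weights with $\Sigma=\sum_m e^{-L_mD_m}<\infty$, and we consider the condition
$$\mathrm{pen}(m)\ge c_1\left(1+\sqrt{2L_m}\right)^2\frac{D_m}{n}\quad\text{for all } m\in\mathcal M_n. \tag{3.4}$$

### 3.1 The main theorem

**Theorem 3.1.** *Let $0<\delta\le1$ and $c_1>(1+\delta)/2$. There are positive constants $\lambda_0$ and $C$, depending only on $c_1$ and $\delta$, with the following property. If the penalty satisfies (3.4) and if $nP(I)\ge\lambda_0$ for every cell $I$ of every $m\in\mathcal M_n$, then*
$$\mathbb E\left[h^2(s,\tilde s)\right]\le\frac1{2\delta}\inf_{m\in\mathcal M_n}\left\{K(s,\mathcal S_m)+\mathrm{pen}(m)-\frac{\mathbb E[T_m]}{n}\right\}+\frac{C\,\Sigma}{n}.$$

To recover (1.1) we keep only the following part of Castellan's assumptions.

$(\mathbf H)$: *there are positive constants $\rho$ and $B$ such that $s\ge\rho$ almost everywhere and $\mu(I)\ge B(\log n)^2/n$ for every cell $I$ of every $m\in\mathcal M_n$.*

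**Corollary 3.2.** *Assume $(\mathbf H)$, and assume (3.4) for some $c_1>1/2$. Then, for every $n\ge1$,*
$$\mathbb E\left[h^2(s,\tilde s)\right]\le\frac12\cdot\frac{(2c_1)^{1/5}}{(2c_1)^{1/5}-1}\inf_{m\in\mathcal M_n}\left\{K(s,\mathcal S_m)+\mathrm{pen}(m)\right\}+\frac{C(c_1,\rho,\Sigma,B)}{n}.$$

This contains Castellan's Theorem 3.2 in full. The leading constant is halved, and neither the finiteness of $S$ nor any structure of the family is required. Every $c_2\ge2$ is allowed, so that the penalty takes the form found by Birgé and Massart (2001) in the Gaussian framework. As in (1.1), the constant in the remainder is not given numerically.

### 3.2 The case $c_1=1$

The term $\mathbb E[T_m]$ in Theorem 3.1 gives a finer bound at Akaike's value of $c_1$. This case needed a separate proof in Castellan (1999).

**Corollary 3.3.** *Assume $(\mathbf H)$, and assume (3.4) with $c_1=1$. Then, for every $\varepsilon\in(0,1)$ and every $n\ge1$,*
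$$\mathbb E\left[h^2(s,\tilde s)\right]\le\frac{1+\varepsilon}{2(1-\varepsilon)}\inf_{m\in\mathcal M_n}\left\{K(s,\mathcal S_m)+\mathrm{pen}(m)-\frac{D_m}{2n}\right\}+\frac{C(\varepsilon,\rho,\Sigma,B)}{n}.$$

**Remark.** For $\mathrm{pen}(m)=(1+\sqrt{c_2L_m})^2D_m/n$, the variance term above is
$$\left(\tfrac12+2\sqrt{c_2L_m}+c_2L_m\right)\frac{D_m}{n}.$$
This is the form which the proof of Castellan's complementary Theorem 3.3 gives when her inequality (5.51) is integrated. The printed statement of that theorem has $\sqrt{2c_2L_m}$ in place of $2\sqrt{c_2L_m}$, and we do not claim that version.

## 4 Exponential bounds

In this section $m$ is a fixed partition with $p_I>0$ for all $I\in m$. We first compare the log-likelihood and the loss, taken together, with $T_m$. We then bound the Laplace transform of $T_m$.

### 4.1 Conditioning on the cells

**Proposition 4.1.** *Let $0<\delta\le1$ and*
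$$W_m=\frac{\ell_m+2\delta\,n\,h^2(s,\hat s_m)}{1+\delta}. \tag{4.5}$$
*Then $\mathbb E[e^{aW_m}]\le\mathbb E[e^{aT_m}]$ for all $a\in[0,1]$.*

*Proof.* Put $\theta=1/(1+\delta)\in[1/2,1)$, so that $W_m=\theta\ell_m+2(1-\theta)nh^2(s,\hat s_m)$. Let $\mathcal G$ be the $\sigma$-field generated by the events $\{X_i\in I\}$, for $i\le n$ and $I\in m$. Given $\mathcal G$, the function $\hat s_m$ is fixed, the observations are independent, and those lying in $I$ have density $s\mathbb 1_I/p_I$. Hence, with $A_I=\int_Is^{1-\theta}\hat s_m^{\theta}\,d\mu$,
$$\mathbb E\left[e^{\theta\ell_m}\mid\mathcal G\right]=\prod_I\left(\frac{A_I}{p_I}\right)^{N_I}=e^{T_m}\prod_I\left(\frac{nA_I}{N_I}\right)^{N_I}\le e^{T_m}\Big(\sum_{I\in m}A_I\Big)^n .$$
The products run over the cells with $N_I>0$, and the last step is the arithmetic-geometric mean inequality with weights $N_I/n$.

The same inequality, with weights $2-2\theta$ and $2\theta-1$, gives
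$$s^{1-\theta}\hat s_m^\theta\le(2-2\theta)\sqrt{s\hat s_m}+(2\theta-1)\hat s_m .$$
Integrating, we get
$$\sum_{I\in m}A_I\le1-2(1-\theta)h^2(s,\hat s_m)\le e^{-2(1-\theta)h^2(s,\hat s_m)} .$$
Since $h^2(s,\hat s_m)$ is $\mathcal G$-measurable, it follows that $\mathbb E[e^{W_m}\mid\mathcal G]\le e^{T_m}$. By Jensen's inequality $\mathbb E[e^{aW_m}\mid\mathcal G]\le e^{aT_m}$, and we take expectations. □

### 4.2 Study of $T_m$

We begin with a single Poisson variable. The tools are standard: Agrawal (2020) passes from weak convergence to Laplace transforms for a fixed vector of cell probabilities, and Agrawal (2022) integrates Chernoff's bound cell by cell.

**Lemma 4.2.** *For every $\gamma>1$ there is $\lambda_0(\gamma)>0$ such that, if $Y$ is a Poisson variable with mean $\lambda\ge\lambda_0(\gamma)$, then*
$$\mathbb E\left[e^{t\,d(Y,\lambda)/\gamma}\right]\le(1-t)^{-1/2}\quad\text{for all } t\in[0,1).$$

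*Proof.* Let $Z=d(Y,\lambda)$ and let $G$ be a standard normal variable. Chernoff's bound reads $\mathbb P(Y\ge k)\le e^{-d(k,\lambda)}$ for $k\ge\lambda$, and $\mathbb P(Y\le k)\le e^{-d(k,\lambda)}$ for $0\le k\le\lambda$. Given $x\ge0$, apply it on each side of $\lambda$ to the nearest integer $k\ge 0$ with $d(k,\lambda)>x$, when there is one. This gives $\mathbb P(Z>x)\le2e^{-x}$. The same tail bound holds for $G^2/2$.

As $y/\lambda\to1$ we have $d(y,\lambda)=(1+o(1))(y-\lambda)^2/(2\lambda)$. By the central limit theorem, $Z$ therefore converges in law to $G^2/2$ as $\lambda\to\infty$. Since $\gamma>1$, dominated convergence shows that
$$r(\lambda)=\int_0^\infty e^{x/\gamma}\left|\mathbb P(Z>x)-\mathbb P(G^2/2>x)\right|dx\longrightarrow0 .$$
Choose $\lambda_0(\gamma)$ such that $r(\lambda)\le(1-1/\gamma)/2$ for $\lambda\ge\lambda_0(\gamma)$. We apply the identity $\mathbb E[e^{aV}]=1+a\int_0^\infty e^{ax}\,\mathbb P(V>x)\,dx$, with $a=t/\gamma$, to $V=Z$ and to $V=G^2/2$. This yields
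$$\mathbb E\left[e^{tZ/\gamma}\right]\le(1-t/\gamma)^{-1/2}+t\,r(\lambda)\le(1-t/\gamma)^{-1/2}+\frac{t-t/\gamma}{2}\le(1-t)^{-1/2}.$$
The last step holds because the derivative of $x\mapsto(1-x)^{-1/2}$ is at least $1/2$ on $[0,1)$. □

**Proposition 4.3.** *Let $\gamma>1$ and assume that $np_I\ge\lambda_0(\gamma)$ for all $I\in m$. Then*
$$\mathbb E\left[e^{tT_m/\gamma}\right]\le(D_m+1)^{3/2}(1-t)^{-D_m/2}\quad\text{for all } t\in[0,1).$$

*Proof.* Let $\pi(k,\lambda)=e^{-\lambda}\lambda^k/k!$ and $w(k)=e^{-k}k^k/k!$, so that $\pi(k,\lambda)=w(k)e^{-d(k,\lambda)}$. Define
$$f_I(k)=\pi(k,np_I)\,e^{t\,d(k,np_I)/\gamma}.$$
Then $f_I(k)\le w(k)$ since $t/\gamma\le1$, and $\sum_{k\ge0}f_I(k)\le(1-t)^{-1/2}$ by Lemma 4.2.

The multinomial probability of a vector of counts $(k_I)$ with sum $n$ equals $\prod_I\pi(k_I,np_I)/w(n)$. By (2.3),
$$\mathbb E\left[e^{tT_m/\gamma}\right]=\frac1{w(n)}\sum_{\sum_Ik_I=n}\ \prod_{I\in m}f_I(k_I). \tag{4.6}$$
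In each term of (4.6), some cell $J$ satisfies $k_J\ge n/(D_m+1)$. The sequence $\sqrt k\,w(k)$, $k\ge1$, is nondecreasing, because the ratio of two consecutive terms is $e^{-1}(1+1/k)^{k+1/2}\ge1$. Therefore
$$f_J(k_J)\le w(k_J)\le\sqrt{n/k_J}\;w(n)\le\sqrt{D_m+1}\;w(n).$$
We now sum over the $D_m+1$ possible cells $J$. Since $k_J$ is determined by the other $D_m$ counts,
$$\mathbb E\left[e^{tT_m/\gamma}\right]\le\sqrt{D_m+1}\,\sum_{J\in m}\ \prod_{I\ne J}\ \sum_{k\ge0}f_I(k)\le(D_m+1)^{3/2}(1-t)^{-D_m/2}.\qquad\square$$

## 5 Proofs of the theorems

### 5.1 Proof of Theorem 3.1

Define $\gamma>1$ by $2c_1=(1+\delta)\gamma^3$ and take $\lambda_0=\lambda_0(\gamma)$. Let $W_m$ be given by (4.5) and put $q_m=n\,\mathrm{pen}(m)/(1+\delta)$.

• We first bound $\mathbb E[(W_m-q_m)_+]$ for a given $m\in\mathcal M_n$. As in the usual Chernoff bound for a chi-square variable, we set
$$1+u=\gamma\left(1+\sqrt{2L_m}\right),\qquad t=\frac u{1+u},\qquad a=\frac t\gamma .$$
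Condition (3.4) reads $q_m\ge\gamma(1+u)^2D_m/2$. Together with $u\ge\gamma-1+\sqrt{2L_m}$, this gives
$$aq_m\ge\frac{u(1+u)D_m}{2},\qquad \frac{\gamma-1}{\gamma^2}\le a\le1,\qquad u^2\ge(\gamma-1)^2+2L_m .$$
We use successively the inequality $x_+\le e^{ax}/a$, Propositions 4.1 and 4.3, and the bound $(1-t)^{-1}=1+u\le e^u$:
$$\begin{aligned}\mathbb E\left[(W_m-q_m)_+\right]&\le a^{-1}e^{-aq_m}\,\mathbb E\left[e^{tT_m/\gamma}\right]\\&\le a^{-1}(D_m+1)^{3/2}e^{-u^2D_m/2}\le C_0\,e^{-L_mD_m},\end{aligned}\tag{5.7}$$
where
$$C_0=\frac{\gamma^2}{\gamma-1}\,\sup_{D\ge0}\,(D+1)^{3/2}e^{-(\gamma-1)^2D/2}<\infty .$$

• Now fix any $m\in\mathcal M_n$ with finite bias. By (4.5) and the definition of $\hat m$,
$$\begin{aligned}2\delta\,n\,h^2(s,\tilde s)&=n\,\mathrm{pen}(\hat m)-\ell_{\hat m}+(1+\delta)(W_{\hat m}-q_{\hat m})\\&\le n\,\mathrm{pen}(m)-\ell_m+2\sum_{m'\in\mathcal M_n}(W_{m'}-q_{m'})_+ .\end{aligned}$$
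Taking expectations and using (2.2) and (5.7), we obtain
$$2\delta\,n\,\mathbb E\left[h^2(s,\tilde s)\right]\le nK(s,\mathcal S_m)+n\,\mathrm{pen}(m)-\mathbb E[T_m]+2C_0\Sigma .$$
This proves the theorem with $C=C_0/\delta$. □

### 5.2 Proof of Corollary 3.2

Let $b=(2c_1)^{1/5}>1$ and $\delta=(b-1)/b\in(0,1)$. Then $1+\delta=2-1/b\le b<2c_1$, so Theorem 3.1 provides constants $\lambda_0$ and $C$ depending only on $c_1$. Put
$$n_0=\exp\sqrt{\lambda_0/(\rho B)}.$$
If $n\ge n_0$, then $(\mathbf H)$ gives $nP(I)\ge\rho B(\log n)^2\ge\lambda_0$ for every cell. The result follows from Theorem 3.1, since $T_m\ge0$. If $n<n_0$, it follows from $h^2(s,\tilde s)\le1\le n_0/n$. In both cases we may take $C(c_1,\rho,\Sigma,B)=C\Sigma+n_0$. □

### 5.3 Proof of Corollary 3.3

Take $\delta=1-\varepsilon$ in Theorem 3.1, and enlarge $\lambda_0$ if necessary so that $\lambda_0\ge1/(3\varepsilon)$. As in Section 5.2, it suffices to treat the case where $np_I\ge\lambda_0$ for all cells.

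The fourth derivative of $y\mapsto d(y,\lambda)$ is positive, so Taylor's formula gives
$$d(y,\lambda)\ge\frac{(y-\lambda)^2}{2\lambda}-\frac{(y-\lambda)^3}{6\lambda^2}\quad\text{for all } y\ge0 .$$
The variance of $N_I$ is $np_I(1-p_I)$, and its third central moment is $np_I(1-p_I)(1-2p_I)\le np_I(1-p_I)$. By (2.3),
$$\mathbb E[T_m]\ge\sum_{I\in m}\frac{1-p_I}{2}\left(1-\frac1{3np_I}\right)\ge(1-\varepsilon)\frac{D_m}{2}.$$
Since $\mathrm{pen}(m)\ge D_m/n$, we deduce that
$$\mathrm{pen}(m)-\frac{\mathbb E[T_m]}n\le(1+\varepsilon)\left(\mathrm{pen}(m)-\frac{D_m}{2n}\right),$$
and Theorem 3.1 gives the result. □
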